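# Parameterized Learning with a W[P] Oracle: A Proof Without Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arvind, Köbler and Lindner proved that every fpt evaluable, XP-enumerable concept class is exactly learnable in randomized fixed parameter time with a uniform-XP oracle, and with a W[P] oracle when the parameter is the Hamming weight. We give a short proof that uses no hashing, isolation lemma or approximate counting. The learner takes majority votes over concepts drawn by a naive random walk, and one harmonic sum bounds its running time. For $k$-juntas the same argument needs only a W[2] oracle.

**Subject Classification:** Exact learning, parameterized complexity.

## 1 Introduction

A boolean function of $n$ variables is a *$k$-junta* if at most $k$ of its variables matter. Learning such a function by trying all $k$-sets of variables takes about $n^k$ steps. One would like to know what computational power brings this down to $g(k)n^{O(1)}$. Arvind, Köbler and Lindner [2] answered with a general theorem on learning from equivalence queries [2, Theorem 9], which implies that a W[P] oracle is enough. They complemented it with a W[2] lower bound for PAC learning with $k$-juntas as hypotheses [2, Theorem 6].

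Their learner descends from the halving algorithm [13], which queries the majority vote of all concepts consistent with the counterexamples received so far. Bshouty et al. [4] showed that a small, almost uniform sample of these concepts will do, and obtained it from an NP oracle by the method of Jerrum, Valiant and Vazirani [10].

Producing this sample is the difficult step. In [2] it is done by cycling through guesses for the number of consistent concepts, choosing random linear hash functions, and applying a two-sided version of the Valiant–Vazirani lemma [16]. Hoeffding's inequality is then applied to the correct, incorrect and failed draws. Parameterized approximate counting [14] is another route to a sampler, but it moves the work into the counting algorithm. The learner of Kozachinskiy and Steifer [12] needs no sampling, but its mistake bound is exponential in the Littlestone dimension, which is already of order $k\log n$ for $k$-monomials.

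In this paper we show that the sample need not be anywhere near uniform. We write each concept name of size $s$ as a word of length $d=O(k+1)$ over $s$ letters. We draw a consistent word from left to right, choosing each letter uniformly among those that can still be completed. The resulting distribution may be very skewed, and it changes after every counterexample. Nevertheless, the probability mass eliminated by the counterexamples, summed over the entire run, is at most $(1+\ln s)^d$. This is a fixed parameter bound, and a typical round eliminates mass at least $1/16$. The full theorem follows, with one short induction (Lemma 2) in place of the sampling machinery.

Several ingredients are borrowed. Voting over a sample, with a union bound over all assignments, is the idea of [4]. The walk is the one Knuth [11] used to estimate the size of backtrack trees. For $d=1$, Lemma 2 is the harmonic sum familiar from randomized paging [7], and products of harmonic numbers arise similarly in the search for sinks of grid orientations [9]. It is folklore that $(\log s)^k$ is a fixed parameter bound. What we have not found in earlier work is the observation that this walk can replace almost uniform sampling in parameterized learning.

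Section 2 gives the definitions. Section 3, which can be skipped, makes a smaller simplification in the proof of the lower bound. Section 4 proves the main theorem.

## 2 Preliminaries

### 2.1 Parameterized Complexity

We write $[m]=\{1,\dots,m\}$ and $H_m=1+\frac12+\dots+\frac1m$. The number of ones in a binary string $r$ is its *Hamming weight* $w(r)$. Since $y^d/d!\le e^y$ for $y\ge0$ and $H_s\le 1+\ln s$, we have

$$H_s^{\,d}\le e\cdot d!\cdot s. \tag{1}$$

For inputs of length $N$ with parameter $k$, *fpt time* means time $g(k)N^{O(1)}$ with $g$ computable. The parameter of each oracle query must be bounded by a computable function of $k$. For randomized algorithms we measure expected time, as in [2]. In particular, a uniform choice from a list can be made with fair coins by rejection. We need three classes (see [6,8]).

- A problem is in uniform-XP if one algorithm decides it in time $N^{g(k)}+g(k)$ with $g$ computable.
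- A problem is in W[P] if it has an fpt many-one reduction to deciding whether a given boolean circuit accepts an input of Hamming weight $k$.
- A complete problem for W[2] is *Hitting Set*: given $E_1,\dots,E_m\subseteq[n]$ and the parameter $k$, decide whether some set of at most $k$ elements meets every $E_j$.

We use the standard fact that a computation of $t$ steps on inputs of a given length at most $t$ can be converted into a circuit in time $t^{O(1)}$.

### 2.2 Parameterized Learnability

The following notions are those of [2]. A *parameterized representation* $(R,\kappa)$ consists of a set $R$ of pairs $\langle r,x\rangle$ of binary strings and a polynomial-time function $\kappa:\{0,1\}^*\to\mathbb N$. The *name* $r$ represents the function on $\{0,1\}^n$ with $r(x)=1$ exactly when $\langle r,x\rangle\in R$. Put $R_{k,s}=\{r\in\{0,1\}^s\mid\kappa(r)=k\}$.

- $(R,\kappa)$ is *fpt evaluable* if $r(x)$ is computable in fpt time with parameter $\kappa(r)$.
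- $(R,\kappa)$ is *XP-enumerable* if one algorithm lists $R_{k,s}$ in time $s^{O(k)}$, that is, within $s^{c(k+1)}$ steps for a fixed integer $c$ and all $s\ge2$.

An *EQ-learner* for an unknown target $\hat r\in R_{k,s}$ receives $n$, $s$ and $k$. It submits circuits $h$ to a teacher, who either confirms that $h$ agrees with $\hat r$ on $\{0,1\}^n$ or returns a counterexample. The choice of counterexample may depend on the entire past of the run. We call $(R,\kappa)$ *randomized fpt EQ-learnable* if some learner obtains a confirmed circuit in expected time $g(k)(n+s)^{O(1)}$ for every target and teacher.

An *fpt PAC-learner* receives in addition $\varepsilon,\delta>0$. It has no teacher, but sees independent examples $(x,\hat r(x))$ with $x$ drawn from an unknown distribution. It runs in time $g(k)\,\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$, and with probability at least $1-\delta$ it outputs a hypothesis of error at most $\varepsilon$ under that distribution.

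A variable is *relevant* for a function if flipping it changes the value on some assignment. A *monotone $k$-monomial* is a conjunction of at most $k$ variables. Its name has size $n+k$.

## 3 PAC Learning of $k$-Juntas

For the lower bound we keep the reduction used in [2], which follows Pitt and Valiant [15]. The proof in [2] then searches for all relevant variables of the hypothesis by a second random experiment. That experiment is unnecessary, because any path from a positive to a negative example exposes a relevant variable. This is a well-known device in learning with membership queries [3].

**Theorem 1** ([2, Theorem 6]). *If monotone $k$-monomials are fpt PAC-learnable by circuits with at most $k$ relevant variables, then every problem in* W[2] *has a randomized fpt algorithm with one-sided error.*

*Proof.* Take a Hitting Set instance. We may assume that $k\le n$ and that all $E_j$ are nonempty. Let $b_j\in\{0,1\}^n$ have its zeros exactly on $E_j$. Run the learner, up to its time bound, with $\varepsilon=1/(m+2)$ and $\delta=1/2$ on uniform draws from the list $(1^n,1),(b_1,0),\dots,(b_m,0)$. Reject unless it returns a circuit $h$ consistent with the list.

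For each $j$, change $1^n$ into $b_j$ one bit at a time, and record a position $i_j\in E_j$ at which the value of $h$ changes. Then $I=\{i_1,\dots,i_m\}$ is a hitting set, and all its elements index relevant variables of $h$. Accept if and only if $I$ has at most $k$ elements.

Acceptance is always correct. Conversely, a hitting set of size at most $k$, enlarged to size $k$, gives a monotone $k$-monomial consistent with the list. With probability at least $1/2$, the circuit $h$ then has at most $k$ relevant variables and error below $1/(m+1)$. In that case $h$ is consistent with the list and we accept. □

## 4 Learning $k$-Juntas Exactly

Let $D\subseteq[s]^d$ be a nonempty set of words. The *walk on $D$* starts with the empty word and appends $d$ letters. Each letter is chosen uniformly among those that keep the current word a prefix of some member of $D$. Let $\mu_D(v)$ be the probability that the walk produces $v$, and put $\mu_\emptyset(v)=0$.

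Deleting words from $D$ can make the remaining words more likely. The next lemma limits this effect.

**Lemma 2.** *For every chain $[s]^d\supseteq D_1\supseteq\dots\supseteq D_T$,*

$$\sum_{v\in[s]^d}\ \max_t\ \mu_{D_t}(v)\ \le\ H_s^{\,d}.$$

*Proof.* We use induction on $d$. For $d=0$ the sum has a single term, which is at most 1.

Let $d>0$. The sets of first letters of $D_1,\dots,D_T$ are nested, so we can rename the letters to make each of these sets an initial segment of $[s]$. Whenever the walk on some $D_t$ can begin with the letter $a$, it then has at least $a$ choices for its first letter. Writing $D_t^a=\{u\mid au\in D_t\}$, we get

$$\mu_{D_t}(au)\le\frac1a\,\mu_{D_t^a}(u)$$

for all $t$, $a$ and $u$. (Both sides vanish if $D_t^a$ is empty.) For each $a$ the sets $D_t^a$ form a chain in $[s]^{d-1}$. Maximizing over $t$ and summing over $u$ and $a$ therefore gives at most $\sum_{a=1}^s\frac1aH_s^{\,d-1}=H_s^{\,d}$. □

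We can now prove the main theorem. Evaluability is the standing assumption of [2, Section 4], and we include it in the statement.

**Theorem 3** ([2, Theorem 9]). *Let $(R,\kappa)$ be fpt evaluable and XP-enumerable. Then $(R,\kappa)$ is randomized fpt EQ-learnable, with circuits as hypotheses, relative to an oracle in* uniform-XP. *If $\kappa$ is the Hamming weight, the oracle can be taken in* W[P].

*Proof.* We may assume $s\ge2$, since otherwise there are at most two names to try. Give the names in $R_{k,s}$ distinct *codes* in $[s]^d$ as follows.

- If $\kappa=w$, let $d=k$. The code of $r$ lists the positions of its ones in increasing order.
- Otherwise let $d=c(k+1)$. The $j$-th distinct name in the enumeration of $R_{k,s}$ receives the $j$-th word of $[s]^d$ in lexicographic order.

*The oracle.* A query consists of $n,s,k$ in unary, a set $S$ of labeled examples, a word $u$ and a binary string $z$. Its parameter is $k$. It asks:

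> Is there a name $r\in R_{k,s}$ consistent with $S$ such that the code of $r$ begins with $u$ and $r$ itself begins with $z$?

Enumerating $R_{k,s}$ and testing each name shows that this problem is in uniform-XP. If $\kappa=w$, the three conditions on a given $r$ of weight $k$ can be tested in fpt time. Convert this test, cut off at its time bound, into a circuit whose inputs are the $s$ bits of $r$. The answer is yes exactly when the circuit accepts an input of weight $k$, so the problem is in W[P].

Let $D(S)$ be the set of codes of the names in $R_{k,s}$ consistent with $S$. We can run the walk on $D(S)$ with $sd$ oracle queries in which $z$ is empty. Another $s$ queries, with $u$ equal to the resulting code, recover the corresponding name bit by bit. We call this *drawing a name*.

*The learner.* Start with $S=\emptyset$ and repeat the following round.

1. Draw $p=n+1$ names independently.
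2. Submit a circuit $h$ for their majority vote, breaking ties in favor of 1.
3. If $h$ is confirmed, output it. Otherwise add the counterexample $x$ to $S$ with the label $1-h(x)$.

By evaluability, $h$ can be built in fpt time.

*The number of rounds.* Let $D_t$ be the set $D(S)$ at the start of round $t$. These sets form a decreasing chain, and each contains the code of the target. Let $e_t(x)$ be the probability that a name drawn from $D_t$ is wrong on $x$. Call round $t$ *good* if its hypothesis is correct on every $x$ with $e_t(x)<1/16$.

If the majority is wrong on $x$, then at least $p/2$ of the draws are wrong on $x$. Take a union bound over the $x$ with $e_t(x)<1/16$ and over the sets of at least $p/2$ draws. Whatever happened earlier, the round fails to be good with probability at most

$$2^n\cdot2^p\cdot16^{-p/2}=\tfrac12 .$$

A counterexample $x_t$ in round $t$ deletes exactly the codes of the names that are wrong on $x_t$. No code is deleted twice. Hence, if rounds $1,\dots,T$ all end with counterexamples, Lemma 2 gives

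$$\sum_{t=1}^T e_t(x_t)\ =\ \sum_{t=1}^T\ \sum_{v\in D_t\setminus D_{t+1}}\mu_{D_t}(v)\ \le\ H_s^{\,d}. \tag{2}$$

A counterexample in a good round has $e_t(x_t)\ge1/16$. So every run contains at most $16H_s^{\,d}+1$ good rounds, counting a possible final one. By (1), the expected number of rounds is

$$\sum_t\Pr[\text{round $t$ occurs}]\ \le\ 2\sum_t\Pr[\text{round $t$ occurs and is good}]\ \le\ 32H_s^{\,d}+2\ \le\ 100\,d!\,s .$$

Finally, to keep $S$ small, restart the learner whenever it completes $200\,d!\,s$ rounds without success. Since $d$ depends only on $k$, each attempt takes fpt time. By Markov's inequality each attempt succeeds with probability at least $1/2$, so the expected number of attempts is at most two. □

As in [2], Angluin's simulation of equivalence queries by random examples [1] turns this learner into a PAC-learner with the same oracle.

For $k$-juntas, the consequence drawn in [2, Corollary 2] uses a W[P] oracle. Our queries contain no hash constraints, so in this case they can be posed directly as Hitting Set instances. The separation condition and the voting rule below come from the proof of [2, Theorem 2].

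**Corollary 4.** *The class of $k$-juntas is randomized fpt EQ-learnable relative to an oracle in* W[2].

*Proof.* Let $D(S)$ consist of the tuples $v\in[n]^k$ such that every positive example in $S$ differs from every negative one at some position listed in $v$. This set shrinks as $S$ grows, and it contains every tuple that lists all relevant variables of the target.

Let $u$ be a word of length $j\le k$. For each positive example $x$ and negative example $y$ that agree on the positions in $u$, form the set $\{i\mid x_i\ne y_i\}$. Then $u$ extends to a member of $D(S)$ exactly when these sets have a hitting set of size at most $k-j$. Thus a W[2] oracle lets us run the walk on $D(S)$.

Let a tuple $v$ vote 1 on $x$ if some positive example in $S$ agrees with $x$ on the positions in $v$, and 0 otherwise. Run the learner above with these voters, and let $e_t(x)$ be the probability that a tuple drawn in round $t$ votes wrongly on $x$.

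Suppose that $v\in D_t$ votes wrongly on the counterexample $x_t$. If $x_t$ is negative, then $v$ is deleted. If $x_t$ is positive, it shows a pattern on the positions in $v$ that no earlier positive example has shown. So this happens at most $2^k+1$ times for each $v$, and Lemma 2 gives

$$\sum_t e_t(x_t)\le(2^k+1)H_n^{\,k}$$

in place of (2). The rest of the analysis is unchanged, with a restart after $200(2^k+1)\,k!\,n$ rounds. □

The learner in [2] asks only polynomially many equivalence queries. The theorem does not assert this, but it is easy to retain. If $H_s^{\,d}\le s$, the learner of Theorem 3 already asks $O(s)$ queries in expectation. Otherwise (1) gives $s^2<H_s^{\,2d}\le e\,(2d)!\,s$, so $s<e\,(2d)!$. We can then list all of $R_{k,s}$ in fpt time and query the majority of all consistent names. Each counterexample removes at least half of them, so $s+1$ queries suffice.

## 5 Discussion and Open Problems

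We have proved the exact learning theorem of [2] from a harmonic sum and a union bound. The price is a worse dependence of the running time on the parameter. Apart from building circuits for concepts, the hashing learner runs in polynomial time, whereas our bound contains a power of $H_s^{\,d}$. For the same reason, the argument does not reprove the polynomial-time theorem of Bshouty et al. [4]: for binary words of length $d$, Lemma 2 gives only $(3/2)^d$.

Two questions are left open here. The first is whether the learner of Corollary 4 can be made deterministic with the same oracle. The second is whether the walk is useful when properties of the examples also serve as parameters, as in the framework of Brand, Ganian and Simonov [5].
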